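# Sharp Trust Regions for Globally Optimal Free Flight Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how a numerical solution of the Hamilton-Jacobi-Bellman equation with error $\varepsilon$ can certify that a trajectory in a stationary wind field is exactly and uniquely globally optimal. The destinations that are not certified form a trust region containing the whole cut locus, conjugate points included. For winds of class $C^k$ its temporal width is $O(\varepsilon^{1-2/k})$. Its area is $O(\varepsilon)$ for $k\ge4$ and $O(\varepsilon^{2/3})$ for $k=3$. These rates are optimal among tests that use the same information. For analytic winds the width is $O(\varepsilon)$. The analysis rests on a sharp quantitative regularity theorem for the value function.

## 1 Introduction

At fixed airspeed, the fuel an aircraft burns is governed by its flight time, and this time depends on how the route uses the wind. If the route is not tied to an airway network, finding the fastest one is Zermelo's navigation problem [19]. Optimal control solvers compute local minimizers to high accuracy, but they do not tell whether a faster route exists elsewhere. The question is hardest near the cut locus, where trajectories stop being globally optimal.

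Borndörfer, Danecker and Weiser [3] obtain a global minimizer by refining candidate paths from a sufficiently dense graph. Another source of global information is the Hamilton-Jacobi-Bellman (HJB) equation for the value function $u$. It can be solved by Dijkstra-type methods [17, 18], narrow band methods [14], or the finite element (FE) method of Bornemann and Rasch [5, 16].

Our starting point is the analysis of the FE approach by Borndörfer, Jocas and Weiser [4]. Building on Pignotti [15], they show by compactness that $u_{xx}$ is bounded once the cut locus and a neighborhood of the conjugate points are removed [4, Thm. 2]. From this they derive a bound on the discretization error $\varepsilon$, and they propose a temporal trust region of width $2\varepsilon$ around the numerically detected singularities [4, Thm. 4]. That theorem assumes a hypothesis on the position of the detected set, and its error estimate is unavailable near conjugate points [4, Remark 1]. Moreover, its proof places detected singularities near true ones and then reverses the inclusion, which leaves open whether part of the cut locus goes undetected.

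We strengthen both the regularity theorem and the trust region, in every dimension and without any assumption on the structure of the cut locus. We determine the size of $u_{xx}$ up to constants and give a sharp bound on the volume of the set where it is large compared with the time left to the cut locus. We then construct a trust region that provably contains all singular and conjugate points and has the following size.

| wind | temporal width | area (volume) |
|---|---|---|
| $C^3$, as in [4] | $O(\varepsilon^{1/3})$ | $O(\varepsilon^{2/3})$ |
| $C^k$, $k\ge4$ | $O(\varepsilon^{1-2/k})$ | $O(\varepsilon)$ |
| real analytic | $O(\varepsilon)$ | $O(\varepsilon)$ |

Away from conjugate points the width is $O(\varepsilon)$ in all three cases. The first two rows come with matching lower bounds in the plane. In particular, for $C^k$ winds a uniform width $O(\varepsilon)$ cannot be deduced from the error bound alone.

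Among related results, Hu, Kong and Yang [11] study the stability of route selection under wind perturbations when the competing routes are nondegenerate. Générau, Oudet and Velichkov [10] approximate the cut locus of a surface variationally. Lipschitz continuity of the cut time is due to Itoh and Tanaka [12] and Li and Nirenberg [13], see also [7]. From this geometric tradition we take corner cutting and Riccati comparison. Our two-point function is an analogue of those used for the reach [8] and the inscribed radius [2]. The split into a local polynomial test and a global test, with the exponent $(k-2)/k$, has a precedent in the statistical reach estimation of Aamari, Berenfeld and Levrard [1].

Sec. 2 sets up the problem, proves the regularity theorem and constructs the trust region. Sec. 3 gives the lower bounds. Three routine estimates are proved in the appendix.

## 2 An Eikonal Certificate

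We work in $\mathbb R^d$, $d\ge2$, with origin $x_0$, time horizon $T$, and airspeed scaled to $1$. The wind is $w\in BC^k(\mathbb R^d,\mathbb R^d)$ with $k\ge3$. It satisfies $\|D^jw\|_\infty\le\bar c_j$ for $j\le k$, and $\bar c_0<1$. Positive constants $c,C$ depend only on $d,k,T,\bar c_0,\dots,\bar c_k$ and may change from line to line. The symbol $\asymp$ denotes equality up to such factors.

For $z\ne0$ let $F(x,z)$ be the positive solution of $|z-Fw(x)|=F$, and put $F(x,0)=0$. Then $|z|/2\le F\le|z|/(1-\bar c_0)$. Flying along a Lipschitz curve $\gamma$ takes the time $\mathcal T(\gamma)=\int F(\gamma,\gamma_t)\,dt$. The value function $u(x)$ is the minimum of $\mathcal T$ over all curves from $x_0$ to $x$. Away from $x_0$ it is a viscosity solution of
$$H(x,u_x)=1,\qquad H(x,p)=|p|+w(x)\cdot p .$$

Minimizers exist. By Pontryagin's principle (see e.g. [6]), each of them, parametrized by flight time, is an *extremal*. That is, for some initial heading $\xi\in S^{d-1}$ it solves
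$$y_t=\frac p{|p|}+w(y),\quad p_t=-w_x(y)^Tp,\quad y(0)=x_0,\quad p(0)=\frac{\xi}{1+w(x_0)\cdot\xi}. \tag{1}$$
The solution $y(\xi,t),p(\xi,t)$ is of class $C^{k-1}$, with derivatives bounded by $C$ for $t\le T+1$. Derivatives in $\xi$ are tangential to the sphere. Since $H(y,p)=1$, we have $\frac12\le|p|\le1/(1-\bar c_0)$ and
$$p\cdot y_t=1,\qquad p^Ty_\xi=0. \tag{2}$$
The second identity holds at $t=0$, and $\partial_t(p^Ty_\xi)=-\partial_\xi H(y,p)=0$. By (2), the matrix $X=(y_\xi,y_t)$ is invertible exactly when $y_\xi$ is injective. Implicit differentiation of $|z-Fw|=F$ at $(y,y_t)$, where $F=1$, gives
$$dF=p\cdot(dz-dw). \tag{3}$$

The *delay* $D(\xi,t)=t-u(y(\xi,t))$ is continuous, nonnegative, and nondecreasing in $t$. The *cut time* is $t_{\rm cut}(\xi)=\sup\{t\mid D(\xi,t)=0\}$. Let $\Sigma$ be the set of points $x\neq x_0$ at which $u$ is not differentiable. Let $\Gamma$ be the set of *conjugate points*, meaning points $y(\xi,t)$ with $t>0$, $D(\xi,t)=0$ and $\det X(\xi,t)=0$. The cut locus is $\Sigma\cup\Gamma$.

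**Lemma 1.** *There are $t_0,b\in(0,1]$ and $B\ge1$, depending only on $d,T,\bar c_0,\bar c_1,\bar c_2$, such that:*

*(a) $t_{\rm cut}(\xi)>2t_0/(1-\bar c_0)$ for all $\xi$.*

*(b) $|y(\xi',t)-y(\xi,t)|^2+|p(\xi',t)-p(\xi,t)|^2\ge b^2\angle(\xi,\xi')^2$ for $t\le T$.*

*(c) For every piece of an extremal, defined on $[t_1,t_2]$, and every Lipschitz $\psi:[t_1,t_2]\to\mathbb R^d$,*
$$\mathcal T(y+\psi)\le t_2-t_1+\big[p\cdot\psi\big]_{t_1}^{t_2}+B\int_{t_1}^{t_2}\big(|\psi|^2+|\psi_t|^2\big)dt .$$

The proof is in the appendix. We consider destinations in $\Omega=\{t_0\le u\le T\}$, so that $\{u\le t_0\}$ plays the role of the origin set in [4]. Let $t_{\rm conj}(\xi)\in[t_0,\infty]$ be the first time $t\ge t_0$ with $\det X(\xi,t)=0$.

### 2.1 Regularity of the Value Function

Fix $K=1+4B/t_0$ and $\kappa=b^2/(24B)$. For two headings write $\Delta y=y(\xi',t)-y(\xi,t)$ and $\Delta p=p(\xi',t)-p(\xi,t)$. We define the *two-point function*
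$$G(\xi,\xi',t)=K|\Delta y|^2-p(\xi',t)\cdot\Delta y .$$
It vanishes whenever the two extremals meet at time $t$.

**Lemma 2 (Two-Point Inequality).** *For all $\xi,\xi'$, all $t\in[t_0,T]$ and all $s\in(0,t_0]$,*
$$D(\xi,t+s)+G(\xi,\xi',t)\ge\kappa\,s\,\angle(\xi,\xi')^2. \tag{4}$$

*Proof.* Apply Lem. 1(c) to $y(\xi',\cdot)$ on $[t-t_0,t]$, with $\psi$ affine and zero at the left end. This gives, for all $z\in\mathbb R^d$,
$$u(z)\le t+p(\xi',t)\cdot(z-y(\xi',t))+\frac{2B}{t_0}|z-y(\xi',t)|^2. \tag{5}$$
In the same way, using $y(\xi,\cdot)$ on $[t,t+s]$, one can fly from $z=y(\xi,t)+v$ to $y(\xi,t+s)$ in time at most $s-p(\xi,t)\cdot v+2B|v|^2/s$. Add the two bounds, and use $|v-\Delta y|^2\le2|v|^2+2|\Delta y|^2$ and $s\le t_0$:
$$u(y(\xi,t+s))\le t+s+G-|\Delta y|^2+\Delta p\cdot v+\frac{6B}s|v|^2 .$$
The choice $v=-s\Delta p/(12B)$ yields $D(\xi,t+s)+G\ge|\Delta y|^2+s|\Delta p|^2/(24B)$. Now apply Lem. 1(b). ∎

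Next we expand $G$ about $\xi'=\xi$. For a unit vector $e\perp\xi$ and $|a|\le\pi$, put $\xi'=\xi\cos a+e\sin a$. Denote the resulting values of $G,y,p$ at time $t$ by $g(a),y(a),p(a)$. By (2),
$$g'(a)=\big(2Ky'(a)-p'(a)\big)\cdot\big(y(a)-y(0)\big). \tag{6}$$
Let $y_i,p_i$, $1\le i\le k-2$, be the Taylor coefficients of $y(a),p(a)$ at $0$, and define
$$g_j=\frac1j\sum_{i=1}^{j-1}i\,(2Ky_i-p_i)\cdot y_{j-i},\qquad q(a)=\sum_{j=2}^{k-1}g_ja^{j-2}.$$
These coefficients describe the first factor in (6) up to $O(|a|^{k-2})$. They describe the second factor, which is itself $O(|a|)$, up to $O(|a|^{k-1})$. Hence there is a constant $M$ with $1\le M\le C$ such that, for $t\le T$,
$$\big|g'(a)-(a^2q(a))'\big|\le C|a|^{k-1},\qquad|g(a)-a^2q(a)|\le M|a|^k. \tag{7}$$
The leading coefficient and its minimum over $e$ are
$$g_2=K|y_\xi e|^2-\tfrac12\,p_\xi e\cdot y_\xi e,\qquad\lambda(\xi,t)=\min_eg_2 .$$
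On $[0,T+1]$, the function $\lambda(\xi,\cdot)$ is bounded by $C$ and $C$-Lipschitz.

Call $(\xi,t)$ *regular* if $t_0\le t\le T$ and $t<t_{\rm cut}(\xi)$. The *temporal distance* of a regular pair to the cut locus is
$$\delta(\xi,t)=\min\{t_0,\ t_{\rm cut}(\xi)-t\}.$$
Since $D(\xi,t+\delta)=0$, inequality (4) gives, for regular pairs,
$$g(a)\ge\kappa\delta a^2\quad(|a|\le\pi),\qquad\lambda\ge\kappa\delta. \tag{8}$$
If $(\xi,t)$ and $(\xi,t')$ are regular and $t\le t'$, then $t'-t\le(T/t_0)\,\delta(\xi,t)$. By (8) and Lipschitz continuity,
$$\lambda(\xi,t')\le C\lambda(\xi,t). \tag{9}$$

The following facts are classical. We include the short proof.

**Lemma 3 (Cut Points).** *If $t=t_{\rm cut}(\xi)\le T$, then $y_\xi(\xi,t)$ is not injective, or $y(\xi',t)=y(\xi,t)$ for some $\xi'\ne\xi$. In both cases $y(\xi,t)\in\Sigma\cup\Gamma$.*

*If $(\xi,t)$ is regular, then $x=y(\xi,t)\notin\Sigma\cup\Gamma$ and the optimal trajectory to $x$ is unique. Moreover, $u$ is $C^2$ near $x$, and $u_x(y)=p$ near $(\xi,t)$.*

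*Proof.* Let $t=t_{\rm cut}(\xi)$. The point $y(\xi,t+1/j)$ has an optimal pair $(\xi_j,t_j)$ with $t_j<t+1/j$, and a subsequence converges to some $(\xi',t)$. If $\xi'=\xi$, then $y$ is not locally injective at $(\xi,t)$, so $\det X=0$. If $\xi'\ne\xi$, then $p(\xi,t)$ and $p(\xi',t)$ are supergradients of $u$ at the same point by (5), and they differ by Lem. 1(b).

For a regular pair, (8) excludes both a second optimal heading and a kernel of $y_\xi$. By compactness, the optimal pairs of points near $x$ are near $(\xi,t)$. Thus $u$ is the time component of the local inverse of $y$, and (2) gives $u_x(y)=p$. ∎

So $y$ maps the regular pairs bijectively onto $\mathcal R=\Omega\setminus(\Sigma\cup\Gamma)$, and we may write $\delta(x)$ and $\lambda(x)$ for $x\in\mathcal R$. We put $\mathcal H(x)=1+\|u_{xx}(x)\|$.

**Theorem 1 (Regularity).**

*(i) For every regular pair $(\xi,t)$ and $x=y(\xi,t)$,*
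$$\mathcal H(x)\asymp\frac1{\lambda(x)}\asymp\frac1{\min\{1,\ t_{\rm conj}(\xi)-t\}} .$$

*(ii) The set $\Omega\setminus\mathcal R$ has volume zero, and for every $\eta>0$,*
$$\operatorname{vol}\{x\in\mathcal R\mid\delta(x)\le\eta\,\mathcal H(x)\}\le C\eta .$$

*(iii) For every $m>0$, we have $\operatorname{vol}\{x\in\mathcal R\mid\|u_{xx}(x)\|\ge m\}\le Cm^{-2}$.*

*Proof.* (i) By (5), $u_{xx}\le KI$. Hence $A=KI-\frac12u_{xx}$ satisfies $A\ge I$ and $\|A\|\asymp\mathcal H$. Differentiating $u_x(y)=p$ gives $u_{xx}X=(p_\xi,p_t)$. For $z=y_\xi e$ we therefore have
$$g_2=z\cdot Az,\qquad Az=Kz-\tfrac12p_\xi e .$$
Lem. 1(b) gives $|z|^2+|p_\xi e|^2\ge b^2$. Together with $|z|\le|Az|$, this implies $|Az|\ge c$. So $g_2\ge|Az|^2/\|A\|\ge c/\|A\|$.

For the converse, let $\sigma\le C$ be the smallest singular value of $y_\xi$. If $v=y_\xi\zeta+\tau y_t$, then $\tau=p\cdot v$ by (2), and thus $\sigma|\zeta|\le C|v|$. This shows $\|X^{-1}\|\le C/\sigma$. As $\|AX\|\le C$, we get $\|A\|\le C/\sigma$. Both $\lambda$ and $|\det X|$ are at most $C\sigma$. Altogether,
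$$\lambda\asymp1/\mathcal H,\qquad|\det X|\le C\lambda. \tag{10}$$

At a conjugate time, $\lambda\le0$. Since $\lambda$ is bounded and Lipschitz, $\lambda(\xi,t)\le C\min\{1,t_{\rm conj}-t\}$. It remains to show that $t_{\rm conj}-t\le C/\mathcal H(x)$ whenever $\mathcal H(x)$ exceeds a large constant.

On $[t,t_{\rm conj})$ let $W=(p_\xi,p_t)X^{-1}$. By (2), this is the Hessian of the time component of a local inverse of $y$, so it is symmetric. Linearizing (1) gives
$$W_t=-H_{xx}-H_{xp}W-WH_{px}-WH_{pp}W,\qquad H_{pp}=\frac{I-nn^T}{|p|},\quad n=\frac p{|p|}.$$
Let $-\mu$ be the least eigenvalue of $W$, with unit eigenvector $z=(z\cdot n)n+z_\perp$. Since $u_{xx}\le KI$ and $\mathcal H(x)$ is large, $\mu(t)=\|u_{xx}(x)\|$. From $Wy_t=p_t$ we get $|z\cdot y_t|\le C/\mu$. With $y_t=n+w$, this yields
$$(1-\bar c_0)|z\cdot n|\le C/\mu+|z_\perp| .$$
Hence $|z_\perp|\ge c$ for large $\mu$. The function $\mu$ is locally Lipschitz, and almost everywhere where it is large,
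$$\mu_t=-z\cdot W_tz\ge\mu^2|z_\perp|^2/|p|-C(1+\mu)\ge c\mu^2 .$$
So $\mu$ stays large and cannot remain finite for longer than $C/\mu(t)$. This proves (i).

(ii) By Lem. 3, $\Omega\setminus\mathcal R$ lies in the image under $y$ of the graph of $t_{\rm cut}$. This function is upper semicontinuous, so the graph and its image are null sets.

By (10), the set in (ii) is contained in $\{\delta\lambda\le C\eta\}$. Fix $\xi$, and let $t$ be any regular time with $\delta\lambda\le C\eta$. By (9) and (10),
$$\int_t^{\min\{T,\,t_{\rm cut}(\xi)\}}|\det X(\xi,t')|\,dt'\le C\,\delta(\xi,t)\,\lambda(\xi,t)\le C\eta .$$
Let $t$ decrease to the infimum of such times, integrate over $\xi$, and apply the area formula.

(iii) By (8) and (10), $\delta\le C/\mathcal H$. So $\mathcal H\ge m$ implies $\delta\le Cm^{-2}\mathcal H$, and (ii) applies. ∎

By (i), a sequence in $\mathcal R$ along which $\|u_{xx}\|\to\infty$ can accumulate only on $\Gamma$. This is the boundedness statement of [4, Thm. 2].

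We now show that optimal trajectories are well separated from their competitors. Put
$$\nu=2\ \text{ if }k=3,\qquad\nu=1\ \text{ if }k\ge4 .$$
The gain for $k\ge4$ comes from the fact that nonnegativity controls the cubic Taylor term, as in [9].

**Lemma 4 (Quadratic Growth).** *There is $c>0$ such that, for regular $(\xi,t)$ and $a\ge0$ with $a^2\le c\lambda^\nu$,*
$$g_2a\le g'(a)\le3g_2a,\qquad\tfrac12g_2a^2\le g(a)\le\tfrac32g_2a^2 .$$

*Proof.* It suffices to show $|g'(a)-2g_2a|\le g_2a$. For $k=3$, the left side is at most $Ca^2$ by (7), and $a\le\sqrt c\,g_2$. So the claim holds for small $c$.

Let $k\ge4$. For $0<\alpha\le\pi$, (7) and (8) give $0\le g(\pm\alpha)\le g_2\alpha^2\pm g_3\alpha^3+C\alpha^4$. Thus $|g_3|\le g_2/\alpha+C\alpha$. Taking $\alpha$ to be a small multiple of $\sqrt{g_2}$ gives $|g_3|\le C\sqrt{g_2}$. By (7),
$$|g'(a)-2g_2a|\le C\big(\sqrt{g_2}\,a^2+a^3\big),$$
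which is at most $g_2a$ if $a^2\le cg_2$ and $c$ is small. ∎

**Theorem 2 (Competing Trajectories).** *Let $x\in\mathcal R$. Every extremal from $x_0$ to $x$ other than the optimal one has flight time at least*
$$u(x)+c\,\delta(x)/\mathcal H(x)^\nu .$$
*For $\eta>0$, the destinations $x\in\Omega$ reached by two extremals in time at most $u(x)+\eta$ have volume at most $C\eta$ if $k\ge4$, and at most $C\eta^{2/3}$ if $k=3$.*

*Proof.* Let $(\xi,t)$ be the regular pair of $x$, and let $y(\xi',t+r)=x$ be another extremal. By Lem. 3, $r>0$. Since $\delta/\mathcal H^\nu\le1$, we may assume that $r$ is below a small constant. Put $a=\angle(\xi,\xi')$ and choose $e$ with $\xi'=\xi\cos a+e\sin a$.

At time $t$ we have $\Delta y=-r\,y_t(\xi',t)+O(r^2)$. By (2) and (6),
$$r/2\le g(a)\le2r,\qquad|g'(a)|\le Cr .$$
If $a$ is in the range of Lem. 4, then $r/2\le g(a)\le\frac32ag'(a)\le Car$, so $a\ge c$. As $\lambda\le C$, we have $a^2\ge c\lambda^\nu$ in every case. Now (8) and (10) give $2r\ge\kappa\delta a^2\ge c\,\delta/\mathcal H^\nu$.

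The second claim follows from the bound
$$\operatorname{vol}\{x\in\mathcal R\mid\delta\le\eta\,\mathcal H^\nu\}\le C\eta^{2/(1+\nu)}. \tag{11}$$
For $\nu=1$ this is Thm. 1(ii). For $\nu=2$, the inequality $\delta\le C/\mathcal H$ gives $(\delta/\mathcal H)^3\le C(\delta/\mathcal H^2)^2\le C\eta^2$, and Thm. 1(ii) applies again. ∎

### 2.2 Discretization

Let $u_h$ be a numerical solution of the HJB equation, for example the Hopf-Lax FE solution of [4, 5]. The only property we use is an error bound
$$|u_h-u|\le\varepsilon\quad\text{on }\{u\le T+t_0\},\qquad0<\varepsilon\le1. \tag{12}$$
For the FE method, the general estimate of [16] is of order $\sqrt h$, and the experiments in [4] show order $h$. We prove no new estimate for $\varepsilon$ in terms of $h$. As in [4, Thm. 4], the trust region is measured in terms of $\varepsilon$.

An extremal can lose optimality to a competitor with a nearby heading or to one with a distant heading. The polynomial $q$ rules out the first possibility. For the second, we continue the flight a little beyond the destination. By (4), a distant competitor then causes a delay that $u_h$ can detect.

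**Definition 1 (Trust Region).** A pair $(\xi,t)$ with $t_0\le t\le T$ is *accepted* if there are $\rho\in(0,1]$ and $s\in(0,t_0]$ such that:

(T1) $q(a)>Ma^{k-2}$ for all $a\in[0,\rho]$ and all unit $e\perp\xi$, with $q$ formed at any time $t'\in[t_0,t]$;

(T2) $t+s-u_h(y(\xi,t+s))+\varepsilon<\kappa s\rho^2$.

The *trust region* is $\mathcal U_\varepsilon=\Omega\setminus\{y(\xi,t)\mid(\xi,t)\text{ accepted}\}$.

For given $\rho$ and $s$, the test needs one extremal, its variational equations up to order $k-2$, and one value of $u_h$. It needs no information about $\Sigma$, $\Gamma$ or $u_{xx}$. For $k=3$, condition (T1) reads $\lambda>M\rho$ and involves only Jacobi fields.

### 2.3 Enclosing the Singularities

**Theorem 3 (Cut Locus Enclosure).** *Assume (12).*

*(i) If $(\xi,t)$ is accepted, then $y(\xi,\cdot)$ on $[0,t]$ is the unique globally optimal trajectory to $y(\xi,t)$, and this point lies in $\mathcal R$. In particular,*
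$$(\Sigma\cup\Gamma)\cap\Omega\subset\mathcal U_\varepsilon .$$

*(ii) Every $x\in\mathcal U_\varepsilon\cap\mathcal R$ satisfies*
$$\delta(x)\le\kappa^{-1}(2M)^{2/k}(3\varepsilon)^{1-2/k}\qquad\text{and}\qquad\delta(x)\le C\varepsilon\,\mathcal H(x)^\nu .$$

*(iii) $\operatorname{vol}\mathcal U_\varepsilon\le C\varepsilon$ if $k\ge4$, and $\operatorname{vol}\mathcal U_\varepsilon\le C\varepsilon^{2/3}$ if $k=3$.*

*(iv) Let $w\in BC^3$ be real analytic. There are $R,C_w\ge1$, depending on $w,x_0,T$, such that the test of order $k=\max\{3,\lceil\ln(1/\varepsilon)\rceil\}$ with $M=R^k$ satisfies (i) and*
$$\delta\le C_w\varepsilon\ \text{ on }\mathcal U_\varepsilon\cap\mathcal R,\qquad\operatorname{vol}\mathcal U_\varepsilon\le C_w\varepsilon .$$

*Proof.* (i) By Lem. 3 it suffices to show $t<t_{\rm cut}(\xi)$. Suppose that $t':=t_{\rm cut}(\xi)\le t$. By Lem. 1(a), $t'\ge t_0$, so (T1) applies at $t'$.

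Taking $a=0$ in (T1) gives $g_2>0$ for all $e$, so $y_\xi(\xi,t')$ is injective. By Lem. 3 there is $\xi'\ne\xi$ with $y(\xi',t')=y(\xi,t')$, and hence $G(\xi,\xi',t')=0$. By (T1) and (7), $g(a)>0$ for $0<a\le\rho$. Therefore $\angle(\xi,\xi')>\rho$. Now (4), the monotonicity of $D$, and (12) give
$$\kappa s\rho^2\le D(\xi,t'+s)\le D(\xi,t+s)\le t+s-u_h(y(\xi,t+s))+\varepsilon ,$$
which contradicts (T2).

(ii) Let $(\xi,t)$ be the regular pair of $x$, with $\delta=\delta(x)$ and $\lambda=\lambda(x)$. We show that it is accepted if either bound fails. Choose
$$s=\delta,\qquad\rho^2=\frac{3\varepsilon}{\kappa\delta}.$$
Since $u(y(\xi,t+s))=t+s$, the left side of (T2) is at most $2\varepsilon$, while the right side equals $3\varepsilon$. So (T2) holds, and it remains to check $\rho\le1$ and (T1).

Suppose the first bound fails. This is equivalent to $2M\rho^{k-2}<\kappa\delta$, which implies $\rho<1$. At every time $t'\in[t_0,t]$ we have $\delta(\xi,t')\ge\delta$. So (7) and (8) give
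$$q(a)\ge\kappa\delta-Ma^{k-2}>Ma^{k-2}\qquad(0\le a\le\rho).$$

For the second bound, (9) gives $\lambda(\xi,t')\ge c\lambda$ for all $t'\in[t_0,t]$. By Lem. 4 there are constants $c',c''>0$ such that $g(a)\ge c'\lambda a^2$ at all these times whenever $a^2\le c''\lambda^\nu$. After decreasing $c''$, the same range of $a\ge0$ also satisfies
$$a\le1,\qquad 2Ma^{k-2}\le2Ma^{2/\nu}<c'\lambda .$$
By (7), the pair is then accepted as soon as $\rho^2\le c''\lambda^\nu$. By (10), this is the case if $\delta>C\varepsilon\mathcal H^\nu$ with $C$ large.

(iii) Combine the second bound in (ii) with (11), and recall that $\Omega\setminus\mathcal R$ is a null set.

(iv) Solutions of the analytic system (1) are analytic in time and initial data. So $g$ is analytic in $(a,\xi,e,t)$ on a compact parameter set, and there is $R\ge1$ with $|g^{(k)}|\le R^kk!$ for all $k\ge1$. Since $a^2q(a)$ is the Taylor polynomial of $g$ of degree $k-1$, the second inequality of (7) holds with $M=R^k$.

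The proofs of (i) and of the first bound in (ii) use the order $k$ only through this inequality, and $t_0,K,\kappa$ do not depend on $k$. As $\varepsilon^{-2/k}\le\exp(2)$, we obtain
$$\delta\le6\exp(2)\,R^2\kappa^{-1}\varepsilon\quad\text{on }\mathcal U_\varepsilon\cap\mathcal R .$$
The volume bound follows from Thm. 1(ii), applied with $k=3$. ∎

**Remark 1.** On any set where $u_{xx}$ is bounded, the second bound in (ii) gives a width linear in $\varepsilon$. This is the regime considered in [4]. Part (iv) gives linear width at conjugate points as well, and it covers the constant winds and Gaussian vortices used as test cases there.

**Remark 2.** Let $k\ge4$. Thms. 2 and 3 together give the following for all $x\in\Omega$ outside a set of volume $O(\varepsilon)$: any extremal to $x$ that a local solver returns with flight time at most $u_h(x)+\varepsilon$ is the global minimizer, and the test confirms this. We have assumed exact integration of (1) and its variational equations. The constants come from Grönwall estimates and will be pessimistic in practice. We have not tested the method numerically.

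## 3 Sharpness Results

The test of Def. 1 uses the function $u_h$, the number $\varepsilon$, the a priori bounds, and derivatives of $w$ along one extremal. We show that no correct test based on this information has better rates.

**Definition 2 (Undecidable Destinations).** Let $x\in\mathcal R$ have the regular pair $(\xi,t)$. We call $x$ *$\varepsilon$-undecidable* if there is a wind $\tilde w\in BC^k$, with value function $\tilde u$, such that:

- $\|D^j(\tilde w-w)\|_\infty\le(1-\bar c_0)/2$ for $j\le k$;
- $\tilde w=w$ near $y(\xi,[0,t+t_0])$;
- $|\tilde u-u|\le\varepsilon$ everywhere, and $\tilde u(x)<t$.

Both winds obey the bounds $\bar c_j+(1-\bar c_0)/2$, and $u_h=u$ is an approximation with error at most $\varepsilon$ for both. The extremal is optimal for $w$ but not for $\tilde w$. Hence every test of the above kind that is correct for this class of winds must reject it.

**Theorem 4 (Lower Bounds).** *Let $k\ge3$. The following statements hold for all small $\varepsilon$, with $c'>0$ independent of $\varepsilon$.*

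*(i) For $d=2$ and $T=4$ there is a smooth wind whose $\varepsilon$-undecidable destinations include points with $\delta\ge c'\varepsilon^{1-2/k}$ and contain a set of area $c'\varepsilon^{2-4/k}$.*

*(ii) For every wind that has a point $x_*\in\Sigma\setminus\Gamma$ with $u(x_*)<T$, the $\varepsilon$-undecidable destinations contain a set of volume $c'\varepsilon$. Smooth winds of this kind exist for $d=2$ and $T>4$.*

*Proof.* In this proof, constants may depend on the wind. We use perturbations supported in a fixed bounded set, with $|\tilde w-w|\le\eta\le(1-\bar c_0)/2$. They change $F$ by a factor $1+O(\eta)$. For either wind, optimal trajectories meet the support only during a bounded time interval. Hence
$$|\tilde u-u|\le C\eta. \tag{13}$$

(i) We first construct a wind with a perfect focus. Let $x_0=0$, $z_*=(4,0)$ and $n(\theta)=(\cos\theta,\sin\theta)$. Choose smooth functions as follows:

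- $\psi$ satisfies $\psi(r)=r$ for $r\le10$ and is constant for large $r$;
- $\chi$ increases from $0$ to $1$ on $[1,2]$ and is constant on either side;
- $\vartheta$ increases from $0$ to $1$ on $[\frac23,\frac34]$ and is constant on either side.

Put $\beta(r)=\vartheta(r)(1-1/r)$ and
$$U(x)=(1-\chi(x_1))\,\psi(|x|)+\chi(x_1)\big(4-\psi(|x-z_*|)\big),\qquad w=-\beta(|U_x|)\frac{U_x}{|U_x|}.$$
We set $w=0$ where $U_x$ is zero or undefined. Then $w$ vanishes on the unit disc and on $\mathbb D=\{|x-z_*|\le2\}$. It is smooth with bounded derivatives, and $\sup|w|<1$ because $U_x$ is bounded. Moreover,
$$H(x,U_x)=|U_x|\big(1-\beta(|U_x|)\big)\le1,$$
with equality where $|U_x|\ge\frac34$. So $U$ grows at rate at most $1$ along every flight, which gives $U\le u$.

Where $|U_x|\ge\frac34$, the velocity $U_x/|U_x|^2=U_x/|U_x|+w$ is admissible and increases $U$ at rate $1$. On the open segment from $0$ to $z_*$ we have $U_x=(1,0)$. By continuous dependence there is $\theta_0\in(0,1)$ such that, for $|\theta|\le2\theta_0$, the flow line through $z_*-n(\theta)$ runs backward into the unit disc, and then radially to $0$. These flow lines are optimal, hence extremals. They satisfy
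$$y(\xi_\theta,t)=z_*-(4-t)\,n(\theta)\qquad(2\le t\le6).$$
For $t<2$ they lie outside $\mathbb D$, because $U\ge2$ on $\mathbb D$. They all meet at $z_*$, so $t_{\rm cut}(\xi_\theta)=4$.

Now fix $|\theta|\le\theta_0$, and put $a=\varepsilon^{1/k}\le\theta_0$ and $\theta'=\theta+a$. Use the coordinates $x=z_*-\sigma n(\theta')+\tau n(\theta')^\perp$. Let $\varphi$ be smooth with values in $[0,1]$ and support in $(\frac12,\frac74)\times(-\frac14,\frac14)$, and equal to $1$ on $[1,\frac32]\times\{0\}$. Define
$$\tilde w=w+c_*\varepsilon\,\varphi(\sigma,\tau/a)\,n(\theta').$$
The derivatives of $\tilde w-w$ up to order $k$ are $O(c_*)$, since $\varepsilon a^{-k}=1$. For a small fixed $c_*\le1$, the first condition of Def. 2 holds, and $|\tilde u-u|\le\varepsilon$ by (13). Inside $\mathbb D$, the extremal $y(\xi_\theta,\cdot)$ satisfies $|\tau|=|\sigma|\tan a\ge a|\sigma|$. Hence it avoids the support of the perturbation up to time $6$.

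Let $x=z_*-rn(\theta)$ with $0<r\le\frac14$. In the wind $\tilde w$, follow the curve $y(\xi_{\theta'},\cdot)$ up to $z_*-2rn(\theta')$. The tailwind saves at least $c_*\varepsilon/4$. Then fly straight to $x$, which takes the time $r(5-4\cos a)^{1/2}\le r(1+a^2)$. Thus
$$\tilde u(x)\le4-r+ra^2-c_*\varepsilon/4 .$$
This is less than $u(x)=4-r$ whenever $r<\frac14c_*\varepsilon^{1-2/k}$. So the whole sector of this radius with $|\theta|\le\theta_0$ is $\varepsilon$-undecidable. For small $\varepsilon$ we have $\delta(x)=r$ on it, and (i) follows.

(ii) Let $t_*=u(x_*)$. Since $x_*\notin\Gamma$, its optimal headings are isolated. Hence there are finitely many, $\xi_1,\dots,\xi_m$, and $m\ge2$ by Lem. 3. Let $(\xi_i(x),u_i(x))$ be the corresponding local inverses of $y$. Near $x_*$ we have $u=\min_iu_i$, and the gradients of the $u_i$ at $x_*$ are distinct by Lem. 1(b).

Fix $i\ne j$. For small $t_1>0$, the point $y(\xi_j,t_1)$ does not lie on $y(\xi_i,[0,t_*+t_0])$. Indeed, up to time $t_*$ both curves are optimal, so they could share this point only at time $t_1$, and their initial velocities differ. After time $t_*$, the curve $y(\xi_i,\cdot)$ stays within $2t_0$ of $x_*$, whereas $|x_*-x_0|\ge(1-\bar c_0)t_*>2t_0$ by Lem. 1(a).

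Let $\varphi\ge0$ be a smooth bump at $y(\xi_j,t_1)$ whose support avoids that curve. Take the support so small that $\int_0^{t_*}\varphi(y)\,p\cdot p(\xi_j,t_1)\,dt>0$ along $y(\xi_j,\cdot)$. Put $\tilde w=w+c_*\varepsilon\varphi\,p(\xi_j,t_1)$, with $c_*$ small as before. For all $x$ in a fixed neighborhood of $x_*$, the perturbation avoids $y(\xi_i(x),[0,u_i(x)+t_0])$. By (3), it also gives $\tilde u(x)\le u_j(x)-c''\varepsilon$ for small $\varepsilon$. We can use one constant $c''>0$ for all pairs $i\ne j$. So a regular $x$ near $x_*$ is $\varepsilon$-undecidable whenever the two smallest of the values $u_i(x)$ differ by less than $c''\varepsilon$.

Choose a direction in which the derivatives of the $u_i$ at $x_*$ are pairwise distinct. Consider the segments in this direction of a fixed small length, centered sufficiently near $x_*$. On each of them the minimizing index differs at the two ends. Each segment therefore contains a tie, and around it an interval of length at least $c\varepsilon$ on which the two smallest values differ by less than $c''\varepsilon$. Since the cut locus is a null set, Fubini's theorem gives the volume bound.

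It remains to exhibit such a wind. Start from the wind in (i), with polar coordinates $x=z_*-rn(\theta)$. Add the headwind $-\phi(r)f(\theta)n(\theta)$, where $f=(\cos\theta-\cos\theta_0)^2$ and $\phi\not\equiv0$ is smooth, supported in $(\frac12,\frac32)$, with $0\le\phi\le\frac18$. On $\mathbb D$ we now have $H(x,U_x)=1-\phi f$. So $U\le u$ still holds, and exactly the two rays $\theta=\pm\theta_0$ reach $z_*$ in time $4$. Thus $z_*\in\Sigma$.

On $\mathbb D$ the Hamiltonian is $(p_r^2+p_\theta^2/r^2)^{1/2}+\phi fp_r$. Along either ray, the variations $\alpha$ of $\theta$ and $\omega$ of $p_\theta$ satisfy
$$\alpha_t=\omega/r^2,\qquad\omega_t=\phi\,f''(\theta_0)\,\alpha,\qquad f''(\theta_0)>0 .$$
The Jacobi field of the family $y(\xi_\theta,\cdot)$ enters $\mathbb D$ with $\alpha=1$ and $\omega=0$. Hence $\omega$ is a positive constant for $r<\frac12$. Since $p_\theta=\det(x-z_*,p)$, the Jacobi field cannot vanish at $z_*$. So $z_*\notin\Gamma$. ∎

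Part (i) matches the width in Thm. 3 for every $k$, and the area for $k=3$ and $k=4$. Part (ii) matches the area for every $k\ge4$. In the focusing sector we have $\|u_{xx}\|=1/r$ and $\delta=r$ near $z_*$, so parts (ii) and (iii) of Thm. 1 are sharp as well.

**Remark 3.** In (i), the cut time of $\xi_\theta$ for $\tilde w$ is at most $4-c'\varepsilon^{1-2/k}$. A region that is computed from $u_h$ and $\varepsilon$ alone, and that always contains the cut locus, must contain the corresponding point. Its temporal width for $w$ is then not $O(\varepsilon)$. These lower bounds concern methods that know $u_h$ only through (12). They do not exclude gains from the structure of a particular scheme, or from computing further extremals.

## References

[1] E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. *Ann. Statist.* 51 (2023). arXiv:2207.06074.

[2] B. Andrews. Noncollapsing in mean-convex mean curvature flow. *Geom. Topol.* 16 (2012), 1413–1418.

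[3] R. Borndörfer, F. Danecker, M. Weiser. A discrete-continuous algorithm for globally optimal free flight trajectory optimization. *ATMOS 2022*, OASIcs 106, 2:1–2:13.

[4] R. Borndörfer, A. Jocas, M. Weiser. An eikonal approach for globally optimal free flight trajectories. arXiv:2603.11830 (2026).

[5] F. Bornemann, C. Rasch. Finite-element discretization of static Hamilton-Jacobi equations based on a local variational principle. *Comput. Vis. Sci.* 9 (2006), 57–69.

[6] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[7] M. Castelpietra, L. Rifford. Regularity properties of the distance function to conjugate and cut loci for viscosity solutions of Hamilton-Jacobi equations and application in Riemannian geometry. arXiv:0812.4107.

[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[9] C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75 (1978), 4673–4674.

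[10] F. Générau, É. Oudet, B. Velichkov. Numerical computation of the cut locus via a variational approximation of the distance function. arXiv:2006.08240.

[11] R. Hu, B. Kong, X. Yang. Decision stability and model reduction for Hamilton–Jacobi navigation in multiscale flows. arXiv:2611.22176 (2026).

[12] J. Itoh, M. Tanaka. The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* 353 (2001), 21–40.

[13] Y. Y. Li, L. Nirenberg. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton-Jacobi equations. *Comm. Pure Appl. Math.* 58 (2005), 85–146.

[14] J.-M. Mirebeau, Y. Mouheb. A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity. arXiv:2611.17947 (2026).

[15] C. Pignotti. Rectifiability results for singular and conjugate points of optimal exit time problems. *J. Math. Anal. Appl.* 270 (2002), 681–708.

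[16] C. Rasch. *Numerical Discretization of Static Hamilton-Jacobi Equations on Triangular Meshes.* PhD thesis, Technische Universität München, 2007.

[17] J. A. Sethian, A. Vladimirsky. Ordered upwind methods for static Hamilton–Jacobi equations. *Proc. Natl. Acad. Sci. USA* 98 (2001), 11069–11074.

[18] J. N. Tsitsiklis. Efficient algorithms for globally optimal trajectories. *IEEE Trans. Automat. Control* 40 (1995), 1528–1538.

[19] E. Zermelo. Über die Navigation in der Luft als Problem der Variationsrechnung. *Jahresber. Dtsch. Math.-Ver.* 39 (1930), 44–48.

## A Appendix

*Proof of Lemma 1.* Here the constants $C$ involve only $d,\bar c_0,\bar c_1,\bar c_2$.

(a) Write $y(\xi,t)=x_0+t\xi+tw(x_0)+E(\xi,t)$. Both $E$ and $E_t$ vanish at $t=0$, and $y_{tt}$ and $y_{\xi tt}$ are bounded for $t\le1$. So $|E_t|\le Ct$ and $\|E_\xi\|\le Ct^2$. As a function of $z=t\xi$, the remainder $E$ is therefore $Ct_1$-Lipschitz on the ball $|z|\le t_1\le1$.

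The map $z\mapsto z+|z|w(x_0)$ multiplies distances by at least $1-\bar c_0$. If $Ct_1<1-\bar c_0$, then $z\mapsto y$ is injective on the ball. For $t\le t_1$, the point $y(\xi,t)$ is reached by an optimal extremal at a time at most $t$. By injectivity, this is the extremal $(\xi,t)$ itself. Hence $t_{\rm cut}\ge t_1$, and we take $t_0=(1-\bar c_0)t_1/3$.

(b) The right side of (1) has a Lipschitz constant $L\le C$ on $\{\frac12\le|p|\le1/(1-\bar c_0)\}$. Grönwall's lemma, applied backward in time, gives $|(\Delta y,\Delta p)(t)|\ge\exp(-LT)\,|\Delta p(0)|$. Since $p\mapsto p/|p|$ is $2$-Lipschitz for $|p|\ge\frac12$, we have
$$\angle(\xi,\xi')\le\tfrac\pi2|\xi-\xi'|\le\pi|\Delta p(0)| .$$
Take $b=\exp(-LT)/\pi$.

(c) The formula
$$F(x,z)=\frac{\sqrt{(1-|w|^2)|z|^2+(w\cdot z)^2}-w\cdot z}{1-|w|^2}$$
shows that $F$ has bounded second derivatives for $x\in\mathbb R^d$ and $(1-\bar c_0)/2\le|z|\le3$. Along an extremal we have $1-\bar c_0\le|y_t|\le2$, and (3) gives $F_z=p$ and $F_x=p_t$. We claim that for a suitable $B\ge1$ and all $v,v'\in\mathbb R^d$,
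$$F(y+v,y_t+v')\le1+p_t\cdot v+p\cdot v'+B\big(|v|^2+|v'|^2\big).$$
For $|v'|\le(1-\bar c_0)/2$ this is Taylor's theorem. For larger $|v'|$, the left side and the linear terms are bounded in absolute value by $C(1+|v|+|v'|)\le C(|v|^2+|v'|^2)$. Insert $v=\psi$ and $v'=\psi_t$ and integrate. ∎
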